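\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Unmodified Distributed ADMM Is an Accelerated Method,\\
Even When Every Local Problem Is Under-Determined}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a large system of equations is split among many machines, each local problem is under-determined, and only their sum is well conditioned. The known accelerated rates for the Alternating Direction Method of Multipliers (ADMM) require strongly convex local objectives, and the paper that introduced Accelerated Projection-Based Consensus reports that standard ADMM is very slow in this setting. We prove that standard ADMM, with a constant penalty and without added momentum, averaging or restarts, is itself an accelerated method. Let the local objectives be convex and $L$-smooth, let their average have quadratic growth $\mu$, and let the network have spectral gap $1/\chi$. With penalty $\xi$, the last iterate converges linearly with convergence time
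$O(\xi/\mu+\chi L/\xi+\min\{\chi,\xi/\mu_0\})$,
where the local strong convexity $\mu_0$ may be zero. The bound extends to randomly activated links, and it is tight for every penalty. With $\kappa=L/\mu$, a tuned penalty gives $O(\sqrt\kappa)$ with a taskmaster and $O(\sqrt{\kappa\chi}+\chi)$ on any network. The latter matches the lower bound for black-box distributed methods whenever $\kappa\ge\chi$. The proof rests on an inequality, valid for all convex problems, which says that the iterates cannot circle around a solution unless the multipliers move as well. Finally, we show that one extra vector per machine removes the additive $\chi$.
\end{abstract}

\section{Introduction}

Large data sets are often stored across many machines, and the cost of computing with them is then dominated by rounds of communication. Usually no machine can get far alone. One that holds a few equations in many unknowns has infinitely many solutions to choose from, and the answer is determined only by all the machines together.

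Azizan-Ruhi, Lahouti, Avestimehr and Hassibi \cite{apc} studied this situation for linear systems. They proposed Accelerated Projection-Based Consensus (APC), which uses momentum to make the convergence time scale as the square root of a condition number. They also considered the standard general-purpose method, consensus ADMM \cite{boyd}. They reported that its native form is very slow for this problem, and set its multipliers to zero before benchmarking it. That assessment is repeated in later work \cite{vel}. In this paper we ask how fast native ADMM really is when the local problems are under-determined, with a taskmaster or on a network.

Existing theory does not answer this. Square-root rates are known when one term of the splitting is both smooth and strongly convex \cite{dengyin,nishihara,gb,fedsplit}; see \cite{br} for a recent refinement. In the distributed setting this requires \emph{every} local objective to be strongly convex, and the network bounds of \cite{shi,mo,ma} assume the same. Without that assumption, linear convergence is known \cite{hongluo,mj}, and the asymptotic rate has been expressed as a spectral radius \cite{iutz16}, but these results do not give an accelerated bound. The closest positive result is due to Fran\c{c}a and Bento \cite{fb}, who obtain a square-root speed-up for the quadratic form of a graph Laplacian by computing the spectrum. For general problems that have only a growth condition, acceleration has been obtained by changing the algorithm, through restarts \cite{ahll,dly}, explicit momentum \cite{adlr}, or momentum with inner consensus loops \cite{mudag}.

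Our main contribution is to determine the worst-case convergence time of unmodified ADMM, up to an absolute constant, as a function of the penalty, the conditioning and the spectral gap (Section~\ref{sec:admm}). The result is global, concerns the last iterate, and covers non-quadratic objectives, non-unique solutions and the asynchronous version of the method. It shows that local strong convexity is not needed for acceleration. On a general network, neither term of the underlying splitting is smooth or strongly convex. Even so, once $\kappa\ge\chi$, ADMM attains the lower bound of Scaman et al.\ \cite{scaman}. In Section~\ref{sec:other} we compare ADMM with the methods of \cite{apc}, and explain why an argument that contracts the error at each step cannot prove the result. Finally, we give a small modification that is optimal for all $\kappa$ and $\chi$ (Section~\ref{sec:memory}).

\section{The Setup}\label{sec:setup}

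There are $m\ge2$ machines. Machine $i$ holds a convex function $f_i:\R^n\to\R$, and the task is to minimize
\[
f(x)=\frac1m\sum_{i=1}^m f_i(x).
\]
The set $\mathcal S$ of minimizers is assumed nonempty. For a linear system $Ax=b$, machine $i$ holds a block $[A_i,b_i]$ of rows and $f_i(x)=\frac12\|A_ix-b_i\|^2$.

The machines communicate in groups $e\subseteq\{1,\dots,m\}$, which form a connected hypergraph. Group $e$ has a weight $w_e>0$. We put $d_i=\sum_{e\ni i}w_e$ and scale the weights so that $\sum_i d_i=m$. The \emph{taskmaster} setting of \cite{apc} has one group, which contains every machine. A \emph{decentralized} network has one group of size two per link. The averaging matrix
\[
W_{ij}=\frac1{d_i}\sum_{e\ni i,j}\frac{w_e}{|e|}
\]
has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge0$, and we define $\chi=1/(1-\lambda_2)$. With a taskmaster, $d_i=1$ and $\chi=1$. On a ring with equal weights, $d_i=1$ and $\chi=1/\sin^2(\pi/m)$.

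We make two assumptions, with constants $0\le\mu_0\le\mu\le L$ and $\mu>0$.
\begin{itemize}
\item[(A1)] Each $f_i$ has a $d_iL$-Lipschitz gradient and is $d_i\mu_0$-strongly convex. The case of main interest is $\mu_0=0$, which is plain convexity.
\item[(A2)] The average has quadratic growth: $f(x)-\min f\ge\frac\mu2\dist(x,\mathcal S)^2$ for all $x$.
\end{itemize}
We write $\kappa=L/\mu$. For a linear system of full column rank and $d_i=1$, one can take
\begin{equation}\label{eq:linconst}
L=\max_i\|A_i\|^2,\qquad \mu=\frac{\lambda_{\min}(A^TA)}{m},\qquad \mu_0=0,
\end{equation}
so that $\kappa\le m\,\kappa(A^TA)$.

\section{ADMM in Its Native Form}\label{sec:admm}

\subsection{The Algorithm}

Each group $e$ keeps an estimate $\bar x_e$ and multipliers $y_{ie}$, $i\in e$, initialized so that $\sum_{i\in e}y_{ie}(0)=0$. For a penalty $\xi>0$, the updates are
\begin{subequations}\label{eq:admm}
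\begin{align}
x_i(t+1)&=\argmin_x\ f_i(x)+\sum_{e\ni i}w_e\Big(\ip{y_{ie}(t)}{x}+\frac\xi2\|x-\bar x_e(t)\|^2\Big),\label{eq:admm1}\\
\bar x_e(t+1)&=\frac1{|e|}\sum_{i\in e}x_i(t+1),\label{eq:admm2}\\
y_{ie}(t+1)&=y_{ie}(t)+\xi\big(x_i(t+1)-\bar x_e(t+1)\big).\label{eq:admm3}
\end{align}
\end{subequations}
With one group this is the iteration in \cite[Section 4.4]{apc}. With links of equal weight it is the decentralized ADMM of \cite{shi}.

We also allow the asynchronous operation of \cite{iutz13}. At each iteration, conditionally on the past, each group is \emph{active} with probability $q\in(0,1]$. Different groups may be correlated in any way. Only the members of active groups evaluate \eqref{eq:admm1}, and inactive groups leave their variables unchanged. The synchronous method is the case $q=1$.

\subsection{Convergence Analysis}

Call $(x^*,y^*)$ a solution pair if $x^*\in\mathcal S$, $\sum_{i\in e}y^*_{ie}=0$ for every $e$, and $\nabla f_i(x^*)+\sum_{e\ni i}w_ey^*_{ie}=0$ for every $i$. We measure the error by the usual quantity
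\[
\Err(t)=\min_{(x^*,y^*)}\ \frac1m\sum_e w_e\sum_{i\in e}\Big(\|\bar x_e(t)-x^*\|^2+\xi^{-2}\|y_{ie}(t)-y^*_{ie}\|^2\Big).
\]
The rate $\rho$ is the supremum over initializations of $\limsup_t(\E\,\Err(t))^{1/(2t)}$, and the convergence time is $T=1/(1-\rho)$. With the convention $\xi/0=\infty$, define
\begin{equation}\label{eq:tau}
\tau(\xi)=\frac\xi\mu+\frac{\chi L}{\xi}+\min\Big\{\chi,\frac{\xi}{\mu_0}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, under (A1) and (A2), for every network, penalty, initialization and $t\ge0$,
\[
\E\,\Err(t)\le\frac43\exp\Big(-\frac{c\,q\,t}{\tau(\xi)}\Big)\,\Err(0).
\]
In particular, the penalty $\xi=\sqrt{\chi L\mu}$ gives $T=O\big((\sqrt{\kappa\chi}+\chi)/q\big)$. It gives $T=O(\sqrt{\kappa\chi}/q)$ if $\chi\le\kappa$, which always holds with a taskmaster, or if $\mu_0=\mu$.
\end{theorem}

Black-box distributed methods need $\Omega(\sqrt{\kappa\chi}\log(1/\varepsilon))$ rounds in the worst case to reach accuracy $\varepsilon$, even when $\mu_0=\mu$ \cite{scaman}; see \cite{as} for $\chi=1$. So in the last two cases of the theorem, synchronous ADMM has the optimal order among such methods. Moreover, none of the three terms in \eqref{eq:tau} can be improved.

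\begin{theorem}\label{thm:lower}
Fix any $\mu_0,\mu,L,\xi$ and $q$ as above.
\begin{itemize}
\item[(a)] On every network there is a consistent linear system satisfying (A1) and (A2) for which $T\ge\frac1{3q}\big(\frac\xi\mu+\frac{\chi L}\xi\big)$.
\item[(b)] If $\kappa\ge2$, then on every ring with equal weights and $m\ge3$ there is such a system for which $T\ge\frac{\tau(\xi)}{5q}$.
\end{itemize}
\end{theorem}

We have not optimized $c$, and our proof gives a poor value. In the setting of \cite{apc}, a separate argument gives a realistic constant.

\begin{proposition}\label{prop:linear}
Consider a linear system of full column rank, a taskmaster, $q=1$, and the constants \eqref{eq:linconst}. With $\xi=\sqrt{L\mu}$,
\[
\rho\le1-\frac{1}{3\sqrt\kappa+1}.
\]
\end{proposition}

All proofs are in the supplementary material. The mechanism is easiest to see in the linear case. Smoothness damps the multipliers, but nothing damps the estimates directly. An eigenvector of the iteration with a real eigenvalue is controlled by the growth of $f$. An eigenvector with a non-real eigenvalue turns out to carry \emph{exactly half} of its squared norm in the multipliers, so it inherits their damping. Lemma~\ref{lem:key} is a nonlinear substitute for this fact. It bounds the wandering of the iterates over a window by the decrease of the error and the size of the multiplier error, and it uses only convexity. It lets us transfer a bound from the time average to the last iterate.

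\subsection{Constraints and Regularizers}

A taskmaster may also hold a closed proper convex function $h$, such as an $\ell_1$ penalty or the indicator of a constraint. We drop the index $e$ and replace \eqref{eq:admm2} by the standard step \cite{boyd}
\begin{equation}\label{eq:reg}
\bar x(t+1)=\argmin_x\ h(x)+\frac\xi2\Big\|x-\frac1m\sum_i\big(x_i(t+1)+y_i(t)/\xi\big)\Big\|^2 .
\end{equation}

\begin{theorem}\label{thm:reg}
Let $q=1$. Assume (A1), and assume (A2) for $f+h$, with $\mathcal S$ now its set of minimizers. Then, for an absolute constant $c>0$,
\[
\dist(\bar x(t+1),\mathcal S)^2\le\frac43\exp\Big(-\frac{c\,t}{\xi/\mu+L/\xi}\Big)
\min_{x^*\in\mathcal S}\frac1m\sum_i\Big\|x_i(1)-x^*+\frac{y_i(0)+\nabla f_i(x^*)}{\xi}\Big\|^2 .
\]
\end{theorem}

If $A$ has full column rank, the hypothesis holds for every $h$ with the constants \eqref{eq:linconst}. Thus ADMM with $\xi=\sqrt{L\mu}$ solves the distributed lasso and constrained least squares with convergence time $O(\sqrt\kappa)$, however few rows each machine has.

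\subsection{Computational Complexity}

For a linear system with $p\le n$ rows per machine, the solve in \eqref{eq:admm1} costs $O(pn)$ after one factorization of cost $O(p^2n)$. This is the same order as for APC. Each machine exchanges one vector with each of its active groups. The updates do not depend on $t$, so the asynchronous version needs no shared clock or iteration counter. Accelerated gossip methods such as \cite{even} do use one.

\section{Comparison with Related Methods}\label{sec:other}

In this section there is a taskmaster, $q=1$, and $Ax=b$ has a unique solution. Let $\Pi_i$ be the orthogonal projection onto the row space of $A_i$. As in \cite{apc}, let $X=\frac1m\sum_i\Pi_i$, with extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$.

\subsection{Accelerated Projection-Based Consensus (APC)}\label{sec:apc}

APC has convergence time $(\sqrt{\kappa(X)}+1)/2$. Suppose that each machine orthonormalizes its rows, which is the preconditioning of \cite[Section 6]{apc}. Then $L=1$ and $\mu=\mu_{\min}$, and Proposition~\ref{prop:linear} gives $T\le3/\sqrt{\mu_{\min}}+1$. Since $\mu_{\max}\ge1/m$, ADMM is within a factor $6\sqrt m$ of APC on every system.

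In this case the hidden momentum can be written down. Let $Xv=\mu_jv$ and $\beta=1/(1+\xi)$. Errors of the form $\bar x-x^*=\alpha v$, $y_i=\xi\eta(\Pi_i-\mu_jI)v$ keep this form under \eqref{eq:admm}, with
\begin{equation}\label{eq:2by2}
\begin{bmatrix}\alpha(t+1)\\ \eta(t+1)\end{bmatrix}=
\begin{bmatrix}1-\beta\mu_j&\beta\mu_j(1-\mu_j)\\-\beta&\beta(1-\mu_j)\end{bmatrix}
\begin{bmatrix}\alpha(t)\\ \eta(t)\end{bmatrix}.
\end{equation}
The characteristic polynomial is $\lambda^2-(1+\beta-2\beta\mu_j)\lambda+\beta(1-\mu_j)$, that of a two-step method with momentum $\beta$. The multipliers store the momentum, and the penalty sets the friction.

\subsection{Modified ADMM (M-ADMM)}

With the multipliers set to zero as in \cite{apc}, the iteration matrix is
\[
\frac1m\sum_i\xi(A_i^TA_i+\xi I)^{-1}\succeq I-X .
\]
Hence $T\ge1/\mu_{\min}$ for every $\xi$, which is no better than projection-based consensus \cite{mlm}. On a preconditioned system, removing the multipliers gives up the square-root speed-up. Table~\ref{tab} collects these times.

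\begin{table}[t]
\caption{Convergence times on a linear system whose rows are orthonormalized on each machine.}
\label{tab}
\centering
\begin{tabular}{ccccc}
\toprule
Consensus & M-ADMM & Block Cimmino & APC & ADMM (this paper)\\
\midrule
$\dfrac1{\mu_{\min}}$ & $\ge\dfrac1{\mu_{\min}}$ & $\dfrac{\kappa(X)+1}2$ & $\dfrac{\sqrt{\kappa(X)}+1}2$ & $\le\dfrac3{\sqrt{\mu_{\min}}}+1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Distributed Heavy-Ball Method (D-HBM)}

Without preconditioning, D-HBM has convergence time $(\sqrt{\kappa(A^TA)}+1)/2$. By Proposition~\ref{prop:linear}, ADMM is within a factor $6\sqrt m$ of it on every system. For example, for the $1030\times1030$ matrix ORSIRR~1, \cite{apc} reports times $3.86\times10^4$ for D-HBM and $2.08\times10^8$ for M-ADMM. The first figure implies that tuned native ADMM has time below $7.5\times10^6$, for any partition of the rows.

\subsection{One-Step Analyses of ADMM}

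The usual way to prove linear convergence is to show that $\Err(t+1)\le(1-\delta)\Err(t)$. No such argument gives Theorem~\ref{thm:main}. In \eqref{eq:2by2}, take $\mu_j=\mu_{\min}=1/\kappa$ and $\eta(0)=0$. Then $\Err(1)\ge(1-1/\kappa)^2\Err(0)$ for every penalty, so $\delta\le2/\kappa$. The speed-up appears only after the multipliers have had time to build up.

\section{A Local Memory Term That Makes ADMM Optimal for Every Spectral Gap}\label{sec:memory}

The third term of \eqref{eq:tau} comes from oscillations across the network that lie in the null spaces of all the local problems. They can be damped without any additional communication. Let machine $i$ keep one more vector $\hat x_i$, and put $\theta=\mu/(\mu+\xi)$. Add
\[
\frac{\theta\xi d_i}{2}\|x-\hat x_i(t)\|^2
\]
to the objective in \eqref{eq:admm1}. With conditional probability $q$, machine $i$ also evaluates $x_i(t+1)$ and sets
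\[
\hat x_i(t+1)=(1-\theta)\hat x_i(t)+\theta x_i(t+1).
\]
Otherwise it keeps $\hat x_i$. Zhang and Luo \cite{zl} used a proximal term of this kind for nonconvex problems. We add $\frac1m\sum_id_i\|\hat x_i(t)-x^*\|^2$ inside the minimum that defines $\Err(t)$.

\begin{theorem}\label{thm:memory}
For this method, the bound of Theorem~\ref{thm:main} holds, for some absolute constant $c>0$, with $\tau(\xi)$ replaced by $\xi/\mu+\chi L/\xi$. In particular, $\xi=\sqrt{\chi L\mu}$ gives $T=O(\sqrt{\kappa\chi}/q)$ for all $\kappa$ and $\chi$, even if $\mu_0=0$.
\end{theorem}

For the networked linear equations of \cite{mlm}, with orthonormalized rows and $d_i=1$, this is an asynchronous solver with convergence time $O(\sqrt{\chi/\mu_{\min}}/q)$.

\section{Conclusion}

We determined the worst-case convergence time of distributed ADMM for every penalty, when only the average of the local objectives is well conditioned. The multipliers already supply the momentum that methods such as APC add explicitly. A tuned constant penalty gives the optimal order in $\kappa$ and $\chi$ when $\kappa\ge\chi$, and a local memory term gives it in all cases. Two limitations remain. The tuning requires estimates of $L$, $\mu$ and $\chi$. Also, $L$ is a local constant, so our bound exceeds the time of APC by a factor of order $1/\sqrt{\mu_{\max}}\le\sqrt m$.

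\newpage
\begin{center}{\LARGE Supplementary Material}\end{center}
\appendix

\section{An Inequality for Douglas--Rachford Iterations}\label{app:dr}

ADMM is an instance of Douglas--Rachford splitting \cite{eb}, and we begin in that generality. Let $\varphi,\psi$ be closed proper convex functions on a Euclidean space $\mathcal H$ with norm $|\cdot|$, and write $\prox_\varphi z=\argmin_a\varphi(a)+\frac12|a-z|^2$. For $z\in\mathcal H$ define
\[
a=\prox_\varphi z,\quad u=z-a,\quad b=\prox_\psi(a-u),\quad v=a-u-b,\quad r=a-b=u+v .
\]
Then $u\in\partial\varphi(a)$ and $v\in\partial\psi(b)$. Assume that the closed set $Z=\{z:r=0\}$ is nonempty. We consider random sequences with a given $z_0$ that satisfy
\begin{equation}\label{eq:process}
z_{t+1}=z_t-s_t,\qquad \E_t\,s_t=q\,r_t,\qquad \E_t|s_t|^2\le q|r_t|^2,
\end{equation}
where $\E_t$ is the expectation given the history up to $z_t$.

\paragraph{Centering.} Let $z^*=a^*+u^*$ be a point of $Z$ nearest to $z_0$. Replace $\varphi$ and $\psi$ by
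\[
\varphi(a^*+\cdot)-\varphi(a^*)-\ip{u^*}{\cdot}\qquad\text{and}\qquad\psi(a^*+\cdot)-\psi(a^*)+\ip{u^*}{\cdot}.
\]
This subtracts $z^*,a^*,u^*,a^*,-u^*$ from $z,a,u,b,v$ and leaves $r$ unchanged. The sum $\varphi+\psi$ is only translated and shifted by a constant. From now on $z^*=0$, and $\varphi,\psi$ are nonnegative and vanish at $0$. Every minimizer of $\varphi+\psi$ then minimizes both functions, so it lies in $Z$. By convexity,
\begin{equation}\label{eq:gap}
0\le\varphi(a)\le\ip ua,\qquad 0\le\psi(b)\le\ip vb .
\end{equation}
We put $g=\ip ua+\ip vb$.

\paragraph{Notation.} Fix a window length $K\ge1$. Let $R=|z_0|=\dist(z_0,Z)$ and $\Delta=R^2-\E|z_K|^2$. For a random vector or scalar $\omega$, and for a sequence $(\omega_t)$, write
\[
\|\omega\|_\E=(\E|\omega|^2)^{1/2},\qquad
\tilde\omega=\frac1K\sum_{t=0}^{K-1}\omega_t,\qquad
[\omega]=\Big(\frac1K\sum_{t=0}^{K-1}\E|\omega_t|^2\Big)^{1/2}.
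\]
By Jensen's inequality, $\|\tilde\omega\|_\E\le[\omega]$.

\begin{lemma}\label{lem:basic}
The sequence $\E|z_t|^2$ is nonincreasing, and
\begin{equation}\label{eq:basic}
[r]^2+2\,\E\tilde g\le\frac{\Delta}{qK}\le\frac{R^2}{qK},\qquad\qquad
\Big\|q\sum_{j<t}r_j\Big\|_\E\le3R\quad(t\le K).
\end{equation}
\end{lemma}

\begin{proof}
Since $z=r+b+u$, we have $\ip rz=|r|^2+\ip{u+v}{b}+\ip{a-b}{u}=|r|^2+g$. Hence \eqref{eq:process} gives
\[
\E_t|z_{t+1}|^2\le|z_t|^2-q\big(|r_t|^2+2g_t\big).
\]
This proves monotonicity and, after summing, the first bound. Next, $q\sum_{j<t}r_j=z_0-z_t-M_t$, where $M_t=\sum_{j<t}(s_j-qr_j)$ is a martingale with $\E|M_t|^2\le q\sum_{j<t}\E|r_j|^2\le R^2$. Each of the three terms therefore has $\|\cdot\|_\E$-norm at most $R$.
\end{proof}

The next lemma is the main tool. Comparing with past iterates is familiar from last-iterate analyses of subgradient methods \cite{sz}. Here the double sum telescopes in two directions: forward in time against the primal variable, and backward against the multiplier.

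\begin{lemma}\label{lem:key}
For all $\varphi,\psi$ as above,
\[
\frac1K\sum_{j=0}^{K-1}\E|z_j-z_K|^2\le\Delta+10R\,[u]+4R\,[r].
\]
\end{lemma}

\begin{proof}
For any $j$ and $t$, the subgradient inequality and \eqref{eq:gap} give
\[
\ip{u_t}{a_j}\le\ip{u_t}{a_t}+\varphi(a_j)-\varphi(a_t)\le\ip{u_t}{a_t}+\ip{u_j}{a_j}.
\]
The same holds for $(v,b)$. Adding the two, and using $a_j=b_j+r_j$ and $u_t+v_t=r_t$, we get
\[
\ip{u_t}{r_j}+\ip{r_t}{b_j}\le g_j+g_t .
\]
For $j=t$ the left side equals $g_t$. Summing over $0\le j\le t<K$ therefore gives at most $K\sum_tg_t$. Multiply by $q/K$, take expectations and use \eqref{eq:basic}:
\begin{equation}\label{eq:double}
\frac1K\sum_{t<K}\E\Big\langle u_t,\ q\sum_{j=0}^{t}r_j\Big\rangle
+\frac1K\sum_{j<K}\E\Big\langle q\sum_{t=j}^{K-1}r_t,\ b_j\Big\rangle\le\frac\Delta2 .
\end{equation}
By \eqref{eq:basic} and Cauchy--Schwarz, the first average is at least $-3R[u]$.

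In the second average, $b_j$ is determined by $z_j$. So by \eqref{eq:process} its $j$th term equals $\E\ip{z_j-z_K}{b_j}$. Substitute $b_j=z_j-u_j-r_j$. We have $\|z_j-z_K\|_\E\le2R$, and by monotonicity
\[
\E\ip{z_j-z_K}{z_j}=\tfrac12\E|z_j-z_K|^2+\tfrac12\big(\E|z_j|^2-\E|z_K|^2\big)\ge\tfrac12\E|z_j-z_K|^2 .
\]
Thus the second average is at least $\frac1{2K}\sum_j\E|z_j-z_K|^2-2R([u]+[r])$. Inserting both bounds into \eqref{eq:double} proves the lemma.
\end{proof}

\begin{corollary}\label{cor:crit}
Suppose that $K$ is such that, for every $z_0$ and every sequence satisfying \eqref{eq:process},
\begin{equation}\label{eq:crit}
\max\big\{[u],\ [r],\ \|\dist(\tilde a,Z)\|_\E\big\}\le R/40
\end{equation}
after centering. Then $\E\dist(z_t,Z)^2\le(3/4)^{\lfloor t/K\rfloor}\dist(z_0,Z)^2$ for all $t$.
\end{corollary}

\begin{proof}
If $\Delta\ge R^2/4$, then $\E\dist(z_K,Z)^2\le\E|z_K|^2\le\frac34R^2$. Otherwise, Lemma~\ref{lem:key} gives $\|z_K-\tilde z\|_\E^2\le(\frac14+\frac{14}{40})R^2=0.6R^2$. Since $\tilde z=\tilde a+\tilde u$,
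\[
\|\dist(z_K,Z)\|_\E\le\big(\sqrt{0.6}+\tfrac2{40}\big)R\le\sqrt{3/4}\,R .
\]
Apply this conditionally at times $0,K,2K,\dots$, centering anew each time. For the last incomplete window, use the monotonicity in Lemma~\ref{lem:basic}.
\end{proof}

\section{Proof of the Main Result}\label{app:main}

\subsection{Reduction to Two Subspaces}

Let $\mathcal H$ be the space of arrays $z=(z_{ie})_{i\in e}$ with entries in $\R^n$ and norm $|z|^2=\frac1m\sum_ew_e\sum_{i\in e}\|z_{ie}\|^2$. Let $U$ be the subspace on which $z_{ie}$ depends only on $i$, and $V$ the subspace on which it depends only on $e$. By connectivity, $D=U\cap V$ consists of the constant arrays, and it is isometric to $\R^n$. We write $P_U$, $P_V$, and so on for orthogonal projections. On $U$, the operator $P_UP_V$ acts as $W$. Therefore
\begin{equation}\label{eq:angle}
\dist(a,D)^2\le\chi\dist(a,V)^2\qquad\text{for all }a\in U .
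\end{equation}
For $a=(x_i)\in U$, let $F(a)=\frac1{m\xi}\sum_if_i(x_i)$, and put
\[
\ell=L/\xi,\qquad\sigma=\mu/\xi,\qquad\sigma_0=\mu_0/\xi .
\]
Then $F$ is $\ell$-smooth and $\sigma_0$-strongly convex on $U$, and its restriction to $D$ has quadratic growth $\sigma$. Let $\varphi$ equal $F$ on $U$ and $+\infty$ elsewhere, and let $\psi$ be the indicator of $V$. In the notation of Appendix~\ref{app:dr},
\begin{equation}\label{eq:rel}
a\in U,\quad P_Uu=\nabla F(a),\quad b\in V,\quad v\in V^\perp,\quad r=P_Vu+P_{V^\perp}a .
\end{equation}

Set $z_{ie}=\bar x_e-y_{ie}/\xi$. Since $\sum_{i\in e}y_{ie}=0$ at all times, $P_Vz=(\bar x_e)$ and $P_{V^\perp}z=-y/\xi$. Step \eqref{eq:admm1} computes $a=\prox_\varphi z$. If all groups are active, \eqref{eq:admm2} and \eqref{eq:admm3} produce $P_Va+P_{V^\perp}(z-a)=z-r$. In general, $r$ is subtracted only in the coordinates of the active groups, so \eqref{eq:process} holds.

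We have $r=0$ if and only if $a\in D$ and $u\in V^\perp$. Hence $Z$ corresponds to the solution pairs, and $\Err(t)=\dist(z_t,Z)^2$. The set $Z$ is nonempty, because at a minimizer $\nabla F$ lies in $U\cap D^\perp=P_UV^\perp$.

Adding an element of $(U+V)^\perp$ to $z$ changes none of $a$, $b$, $r$ and $\dist(z,Z)$. Also $r\in U+V$. So the projection of $z_t$ onto $U+V$ again satisfies \eqref{eq:process}, and we may assume $\mathcal H=U+V$.

Finally, $a^*\in D$ and $u^*\in V^\perp$, so centering leaves $\psi$ unchanged and preserves the stated properties of $F$. Afterwards $F\ge0$, $F(0)=0$, $\nabla F(0)=0$ and $g=\ip{\nabla F(a)}{a}$.

\subsection{The Time Average and the Multipliers}

Let $J$ be the oblique projection of $\mathcal H$ onto $U\cap D^\perp$ along $V$. By \eqref{eq:angle}, $|Jz|\le\sqrt\chi\dist(Jz,V)\le\sqrt\chi\,|z|$. Since $b\in V$,
\[
Jr=Ja=a-P_Da .
\]

\begin{lemma}\label{lem:two}
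Let $U,V$ be any subspaces with $U+V=\mathcal H$ that satisfy \eqref{eq:angle} with $\chi\ge1$. Let $F$ be convex and $\ell$-smooth on $U$, with quadratic growth $\sigma\le\ell$ on $U\cap V$. Define $\epsilon>0$ by $\epsilon^2=(\chi\ell+1/\sigma)/(qK)$, and assume $\epsilon\le1$. Then, after centering,
\[
[r]\le\epsilon R,\qquad\|\dist(\tilde a,Z)\|_\E\le4\epsilon R,\qquad[v]^2\le11\epsilon^2R^2+8[Ja]^2 .
\]
\end{lemma}

\begin{proof}
We repeatedly use $\chi\ell+1/\sigma\ge2\sqrt{\chi\ell/\sigma}\ge2\sqrt\chi\ge2$. The first bound then follows from \eqref{eq:basic}.

\emph{The time average.} Since $F\ge0$ is $\ell$-smooth, $|\nabla F|^2\le2\ell F$, so $\sqrt{2F}$ is $\sqrt\ell$-Lipschitz on $U$. The minimizers of $F$ on $D$ lie in $Z$. Quadratic growth at the point $P_D\tilde a=\tilde a-J\tilde r$ gives
\[
\dist(\tilde a,Z)\le|J\tilde r|+\frac{1}{\sqrt\sigma}\Big(\sqrt{2F(\tilde a)}+\sqrt\ell\,|J\tilde r|\Big).
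\]
By convexity, \eqref{eq:gap} and \eqref{eq:basic}, we have $2\,\E F(\tilde a)\le R^2/(qK)$ and $\|J\tilde r\|_\E\le3\sqrt\chi R/(qK)$. Hence
\[
\|\dist(\tilde a,Z)\|_\E\le\frac{R}{\sqrt{\sigma qK}}+\frac{6\sqrt{\chi\ell/\sigma}}{qK}R\le(\epsilon+3\epsilon^2)R\le4\epsilon R .
\]

\emph{The multipliers.} We follow the quadratic form $Q(z)=\ip{Jz}{z}$, which satisfies $|Q(z)|\le\sqrt\chi|z|^2$. Cross terms of this kind are standard in hypocoercivity \cite{dms}. Write $\nabla F$ for $\nabla F(a)$. By \eqref{eq:rel},
\[
\ip{Jr}{z}=\ip{Ja}{a+u}=|Ja|^2+\ip{Ja}{\nabla F}.
\]
Next, $z=b+2r-v$, so $Jz=2Ja-Jv$. Also, $z-Jz\in V$ is orthogonal to $v$. Therefore
\[
\ip{Jz}{r}=\ip{Jz}{u}+\ip zv=\ip{2Ja-Jv}{\nabla F}+2\ip rv-|v|^2 .
\]
Add these identities, and apply the three bounds
\[
|\ip{Jv}{\nabla F}|\le\tfrac14|v|^2+\chi|\nabla F|^2,\quad
2\ip rv\le\tfrac14|v|^2+4|r|^2,\quad
3\ip{Ja}{\nabla F}\le\tfrac32|Ja|^2+\tfrac32|\nabla F|^2 .
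\]
The result is
\[
\ip{Jr}{z}+\ip{Jz}{r}\le-\tfrac12|v|^2+4|Ja|^2+4\chi|\nabla F|^2+4|r|^2 .
\]
By \eqref{eq:process},
\begin{align*}
\E_tQ(z_{t+1})-Q(z_t)&=-q\big(\ip{Jr_t}{z_t}+\ip{Jz_t}{r_t}\big)+\E_tQ(s_t)\\
&\ge q\big(\tfrac12|v_t|^2-4|Ja_t|^2-4\chi|\nabla F(a_t)|^2-5\sqrt\chi\,|r_t|^2\big).
\end{align*}
Take expectations, sum over $t<K$ and divide by $qK$. The left side is at most $2\sqrt\chi R^2/(qK)$. Cocoercivity of $\nabla F$ gives $|\nabla F(a)|^2\le\ell g$. So by \eqref{eq:basic},
\[
\tfrac12[v]^2\le4[Ja]^2+\frac{2\chi\ell+7\sqrt\chi}{qK}R^2\le4[Ja]^2+\tfrac{11}2\epsilon^2R^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $|Ja|^2=|Jr|^2\le\chi|r|^2$. We also have $\sigma_0|Ja|^2\le\sigma_0|a|^2\le g$. By \eqref{eq:basic},
\[
[Ja]^2\le\min\{\chi,1/\sigma_0\}\,\frac{R^2}{qK}.
\]
Note that $\tau(\xi)=1/\sigma+\chi\ell+\min\{\chi,1/\sigma_0\}\ge2$, and take $K=\lceil200^2\,\tau(\xi)/q\rceil$. Lemma~\ref{lem:two} gives
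\[
[r]\le\frac R{200},\qquad\|\dist(\tilde a,Z)\|_\E\le\frac{4R}{200},\qquad[v]^2\le\frac{11\,\tau(\xi)}{qK}R^2\le\frac{11R^2}{200^2}.
\]
Thus $[u]\le[v]+[r]\le R/40$, and \eqref{eq:crit} holds. Corollary~\ref{cor:crit} gives
\[
\E\,\Err(t)\le(3/4)^{\lfloor t/K\rfloor}\Err(0)\le\tfrac43\,e^{-t\ln(4/3)/K}\,\Err(0),
\]
which is the stated bound. For $\xi=\sqrt{\chi L\mu}$ we have $\tau(\xi)=2\sqrt{\kappa\chi}+\min\{\chi,\sqrt{\kappa\chi}\,\mu/\mu_0\}$, and the special cases follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use homogeneous linear systems whose only solution is $0$. On $U+V$ we then have $Z=\{0\}$ and $r=Gz$ for a linear map $G$, so $\E z_t=(I-qG)^tz_0$. Since $\E|z_t|^2\ge|\E z_t|^2$, every eigenvalue $\nu$ of $G$ gives $\rho\ge|1-q\nu|\ge1-q\operatorname{Re}\nu$. That is,
\begin{equation}\label{eq:lb}
T\ge\frac1{q\operatorname{Re}\nu}.
\end{equation}

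Suppose that a unit vector $a_0\in U$ satisfies $Wa_0=(1-1/\chi)a_0$ and $\nabla F(a_0)=\gamma a_0$. Put $S=\chi^{-1/2}$, $C=\sqrt{1-S^2}$ and $k=1/(1+\gamma)$. If $\chi>1$, then $P_Va_0=C^2a_0+CS\,a_1$ for a unit vector $a_1\perp U$. For $z=\alpha_0a_0+\alpha_1a_1$ we have $a=k\alpha_0a_0$, and $r=P_Vz+(I-2P_V)a$ by \eqref{eq:rel}. So $G$ acts on this plane as
\[
\begin{bmatrix}C^2+k(1-2C^2)&CS\\(1-2k)CS&S^2\end{bmatrix},
\]
which has trace $k(\gamma+2/\chi)$ and determinant $k/\chi$. One eigenvalue has real part at most half the trace. One has modulus at least half the trace, so the other has modulus at most twice the determinant divided by the trace. Hence $G$ has eigenvalues $\nu,\nu'$, possibly equal, with
\begin{equation}\label{eq:eigs}
\operatorname{Re}\nu\le\frac\gamma2+\frac1\chi,\qquad|\nu'|\le\frac{2}{\chi\gamma+2}.
\end{equation}
If $\chi=1$, then $Ga_0=ka_0$, and \eqref{eq:eigs} holds with $\nu=\nu'=k$.

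(a) Take $n=2$ and $f_i(x)=\frac{d_i}2(\mu x_1^2+Lx_2^2)$. A constant array in the first coordinate is an eigenvector of $G$ with eigenvalue $\sigma/(1+\sigma)$. So \eqref{eq:lb} gives $qT\ge1/\sigma$. In the second coordinate, an eigenvector of $W$ for $\lambda_2$ has $\gamma=\ell$, so $qT\ge\chi\ell/2$ by \eqref{eq:eigs}. Together these give $3qT\ge1/\sigma+\chi\ell$.

(b) Add two more unknowns $x'\in\R^2$. Let $\vartheta_i=2\pi i/m$ and $n_i=(-\sin\vartheta_i,\cos\vartheta_i)$, and add to $f_i$ the function
\[
\frac{\mu_0}2\|x'\|^2+\frac{L-\mu_0}2\ip{n_i}{x'}^2 .
\]
Since $\frac1m\sum_in_in_i^T=\frac12I$ and $\mu\le L/2$, assumptions (A1) and (A2) still hold. The array $a_0=(\cos\vartheta_i,\sin\vartheta_i)_i$ is an eigenvector of $W$ for $\lambda_2$. Its $i$th entry is orthogonal to $n_i$, so $\gamma=\sigma_0$. By \eqref{eq:lb} and \eqref{eq:eigs}, $2qT\ge\min\{\chi,1/\sigma_0\}$. Adding the bound of (a) gives $5qT\ge\tau(\xi)$.
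\end{proof}

For $\mu_0=0$, the slow mode in (b) is the known one of Douglas--Rachford splitting on two subspaces \cite{friedrichs}.

\section{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
Here $U=\mathcal H$, $V=D$ and $\ell=1/\sigma=\sqrt\kappa$. After centering, $u=Ha$ for a symmetric $H$ with $0\preceq H\preceq\ell I$ and $\ip{x}{Hx}\ge\sigma|x|^2$ on $V$. The rate $\rho$ is the spectral radius of $z\mapsto z-r$. Let $\lambda\ne0$ be an eigenvalue. Take a unit eigenvector $z=x+y$, with $x$ and $y$ in the complexifications of $V$ and $V^\perp$. From $r=(1-\lambda)z$ and \eqref{eq:rel},
\[
a=\lambda x+(1-\lambda)y,\qquad u=(1-\lambda)x+\lambda y .
\]
The number
\[
g=\ip{a}{Ha}=\bar\lambda(1-\lambda)|x|^2+(1-\bar\lambda)\lambda|y|^2
\]
is real and nonnegative. Its imaginary part gives $(\operatorname{Im}\lambda)(|x|^2-|y|^2)=0$, and its real part gives $g=\operatorname{Re}\lambda-|\lambda|^2$. Put $k=1/|\lambda|-1$, so that $0\le g\le k|\lambda|^2$. Then $|\lambda|^2|y|^2\le|u|^2\le\ell g$ yields $|y|^2\le\ell k$.

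If $\lambda$ is not real, then $|y|^2=\frac12$, so $\ell k\ge\frac12$.

If $\lambda$ is real, then $0<\lambda\le1$ and $x=a/\lambda-ky$. Hence
\[
\sqrt\sigma\,|x|\le|H^{1/2}x|\le\sqrt k+k\sqrt\ell\,|y|\le\sqrt k\,(1+\ell k).
\]
Therefore $1=|x|^2+|y|^2\le\ell k(1+\ell k)^2+\ell k$. The right side is increasing in $\ell k$ and equals $25/27$ at $\ell k=\frac13$.

In both cases $k\ge1/(3\sqrt\kappa)$, which is the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:reg}}

\begin{proof}
Use the space $\mathcal H=U$ of Appendix~\ref{app:main}. Let $\varphi$ equal $h/\xi$ on $D$ and $+\infty$ elsewhere, and let $\psi=F$. Put $z_t=(x_i(t+1)+y_i(t)/\xi)_i$. By \eqref{eq:reg}, \eqref{eq:admm3} and \eqref{eq:admm1},
\[
a_t=\bar x(t+1),\qquad u_t=y(t+1)/\xi,\qquad b_t=(x_i(t+2))_i .
\]
So $z_{t+1}=b_t+u_t=z_t-r_t$. The set $Z$ consists of the arrays $(x^*-\nabla f_i(x^*)/\xi)_i$ with $x^*\in\mathcal S$.

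Center, and let $\epsilon^2=(\ell+1/\sigma)/K\le1$. Since $v=\nabla\psi(b)$, cocoercivity gives $|v|^2\le\ell g$. By \eqref{eq:basic}, $[r]\le\epsilon R$ and $[u]\le[r]+[v]\le2\epsilon R$. The function $\varphi+\psi$ has quadratic growth $\sigma$, the function $\sqrt{2\psi}$ is $\sqrt\ell$-Lipschitz, and $\tilde a-\tilde b=\tilde r$. Therefore
\[
\sqrt\sigma\dist(\tilde a,Z)\le\sqrt{2\varphi(\tilde a)+2\psi(\tilde a)}
\le\sqrt{2\varphi(\tilde a)+2\psi(\tilde b)}+\sqrt\ell\,|\tilde r|
\le\frac R{\sqrt K}+\frac{3\sqrt\ell\,R}{K}.
\]
So $\dist(\tilde a,Z)\le3\epsilon R$, and \eqref{eq:crit} holds for $K=\lceil120^2(\ell+1/\sigma)\rceil$. Since $\prox_\varphi$ is nonexpansive, $\dist(\bar x(t+1),\mathcal S)\le\dist(z_t,Z)$. Corollary~\ref{cor:crit} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:memory}}

\begin{proof}
We show that the method is the iteration of Appendix~\ref{app:main} on a larger space. Let
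\[
\mathcal H'=\mathcal H\oplus U,\quad U'=U\oplus U,\quad V'=V\oplus U,\quad F'(a,\hat a)=F(a)+\frac\sigma2|a-\hat a|^2 ,
\]
with state $z'=(z,\hat x)$. Note that $\theta=\sigma/(1+\sigma)$. In the proximal step, minimizing over $\hat a$ gives $\hat a=(1-\theta)\hat x+\theta a$ and leaves the term $\frac\theta2|a-\hat x|^2$. The residual is $r'=(r,\hat r)$, with $r$ as in \eqref{eq:rel} and $\hat r=\hat x-\hat a=\sigma(\hat a-a)$. These are the updates of Section~\ref{sec:memory}, and \eqref{eq:process} holds. The fixed points are the solution pairs together with $\hat x=x^*$.

The pair $U',V'$ satisfies \eqref{eq:angle} with the same $\chi$, and its oblique projection is $(z,\hat x)\mapsto(Jz,0)$. The function $F'$ is $3\ell$-smooth. It has quadratic growth $\sigma/3$ on $D\oplus U$, because $|a-a^*|^2+|\hat a-a^*|^2\le3(|a-a^*|^2+|a-\hat a|^2)$.

Center, which does not change $\hat a-a$ or $\hat x-a$. Let $\epsilon^2=(\chi\ell+1/\sigma)/(qK)\le\frac13$. Lemma~\ref{lem:two}, applied with $\sqrt3\,\epsilon$, gives
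\begin{equation}\label{eq:prime}
[r']\le2\epsilon R,\qquad\|\dist(\tilde a',Z')\|_\E\le7\epsilon R,\qquad[v']^2\le33\epsilon^2R^2+8[Ja]^2 .
\end{equation}

It remains to bound $[Ja]$. We have $g'=\ip{\nabla F(a)}{a}+\sigma|a-\hat a|^2\ge\sigma|a-\hat a|^2$. So \eqref{eq:basic} and $\sigma\le\ell$ give
\[
[\hat a-a]^2\le\tfrac12\epsilon^2R^2,\qquad\chi[\hat r]^2\le\frac{\chi\sigma}{2qK}R^2\le\tfrac12\epsilon^2R^2 .
\]
Since $\hat x-a=(\hat a-a)+\hat r$, it follows that $[\hat x-a]^2\le2\epsilon^2R^2$.

Consider $Q'(z')=\ip{Jz}{\hat x}$, which satisfies $|Q'(z')|\le\sqrt\chi|z'|^2$. We have
\[
\ip{Jr}{\hat x}=|Ja|^2+\ip{Ja}{\hat x-a}\ge\tfrac12|Ja|^2-\tfrac12|\hat x-a|^2 .
\]
Hence, by \eqref{eq:process},
\[
\E_tQ'(z'_{t+1})-Q'(z'_t)\le q\Big(-\tfrac12|Ja_t|^2+\tfrac12|\hat x_t-a_t|^2+\sqrt\chi\,|z_t|\,|\hat r_t|+\sqrt\chi\,|r'_t|^2\Big).
\]
Take expectations, sum over $t<K$ and divide by $qK$. Using $\|z'_t\|_\E\le R$ and $2\sqrt\chi\le\epsilon^2qK$, we obtain
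\[
[Ja]^2\le[\hat x-a]^2+2R\sqrt\chi\,[\hat r]+\frac{6\sqrt\chi}{qK}R^2\le(5\epsilon^2+2\epsilon)R^2\le7\epsilon R^2 .
\]
By \eqref{eq:prime} and $u'=r'-v'$, all three quantities in \eqref{eq:crit} are at most $12\sqrt\epsilon\,R$. So \eqref{eq:crit} holds once $qK$ is a large enough absolute multiple of $\chi\ell+1/\sigma$, and Corollary~\ref{cor:crit} gives the result.
\end{proof}

\end{document}
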